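# THE NUMBER OF OBSERVATIONS LOST IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To first order, efficient stochastic approximation procedures estimate a root as accurately as if all $n$ observations had been taken at the root. We determine how many observations are actually lost when $n$ is fixed in advance. For an unknown regression function of smoothness $s$, in any fixed dimension, the minimax loss is of order $n^{(3-s)/2}$ if $2\le s<3$ and of order $(\log n)^{s/(s-1)}$ if $s\ge3$. For the median of a logit curve with unknown slope it is $(2+o(1))\log n$. In that problem, Robbins-Monro rules and maximum likelihood recursion lose at least a multiple of $n/\log n$ observations for infinitely many $n$.

## 1. Introduction and Summary

At each level $x\in\mathbb R^d$ an experimenter can observe a response $Y\in\mathbb R^d$ with unknown distribution $F(\cdot|x)$, mean $M(x)$ and covariance matrix $\Sigma(x)$. A *procedure* chooses $n$ levels sequentially, perhaps using randomization, and reports an estimate $\hat\theta_n$ of the root $\theta$ of $M(x)=p$. Put $A=M'(\theta)$ and

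$$V=\operatorname{tr}\{A^{-1}\Sigma(\theta)A^{-\top}\}.\tag{1.1}$$

If $A$ were known and all the observations were taken at $\theta$, a Newton step from that level would have mean squared error $V/n$. The adaptive Robbins-Monro (RM) rules of Lai and Robbins (1979) and the averaged rules of Polyak and Juditsky (1992) attain the same limiting variance without either advantage.

Sellke (1986) makes this comparison for quantal response with $p=\frac12$ and

$$P\{Y=1|x\}=1-P\{Y=0|x\}=G\{\lambda(x-\theta)\},\qquad G(t)=(1+e^{-t})^{-1},\tag{1.2}$$

where $V=4/\lambda^2$. He is careful to claim agreement only to first order. He then turns to the maximum likelihood (ML) recursion of Wu (1985), which samples at the root of the fitted curve and was intended to improve on RM at moderate sample sizes. Sellke proved consistency of its nonadaptive version and, more generally, of his score function rules. Ying and Wu (1997) obtained asymptotic normality.

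First order theory cannot say how much room for improvement these rules leave. For that purpose define

$$D_n=n^2E|\hat\theta_n-\theta|^2-nV.\tag{1.3}$$

If the mean squared error is $V/(n-k)$ with $k=o(n)$, then $D_n/V\sim k$. Thus $D_n/V$ counts lost observations, in the manner of Hodges and Lehmann (1970). We call $D_n$ the *deficiency*.

Upper bounds of this kind have been pursued for stochastic gradient methods, under various assumptions and quadratic losses. Those of Moulines and Bach (2011) and Gadat and Panloup (2023) correspond to deficiencies $O(n^{5/6})$ and $O(n^{3/4})$. Li, Mou, Wainwright and Jordan (2022) reach $O(n^{1/2})$ by evaluating each random gradient at two points. Sheshukova et al. (2025) assume that $n$ is known and that $M$ has three bounded derivatives. They obtain the analogous remainder $n^{-3/4}$ in the root mean squared error, and describe this exponent as the best known.

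Section 2 defines procedures called balancing rules, which use the end of the experiment to bring the sum of the responses close to its target. Sections 3 and 4 show that these rules attain the minimax order of deficiency. Over a class of response distributions whose means have Hölder smoothness $s$, that order is

$$\Delta_n=\begin{cases}n^{(3-s)/2},&2\le s<3,\\ (\log n)^{s/(s-1)},&s\ge3.\end{cases}\tag{1.4}$$

So $n^{1/2}$ is the right order when $M'$ is merely Lipschitz, but one more derivative reduces it to $(\log n)^{3/2}$. Neither monotonicity of $M$ nor a model for the errors is needed.

Section 5 finds the exact constant in (1.2). The minimax number of lost observations is asymptotic to $2\log n$ when $\lambda$ is unknown, twice its value when $\lambda$ is known. Section 6 shows that when $\lambda$ is unknown, any rule which always samples at its current estimate has worst case deficiency at least a multiple of $n/\log n$ infinitely often. This covers RM rules, score function rules and ML recursion, adaptive or not.

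Throughout, $n$ is large, and $c,C$ are positive constants which depend only on the class of models and on quantities already fixed. The norm $|\cdot|$ is Euclidean, also for matrices and arrays. Results quoted from elsewhere are stated in the Appendix.

## 2. Balancing Rules

In Sections 2 to 4 we subtract $p$ from the responses and restrict the levels to $|x|\le2$. Let $s_0$ be the largest integer strictly below $s$. The $C^s$ norm of a function bounds its derivatives of order at most $s_0$ and the Hölder constants, with exponent $s-s_0$, of those of order $s_0$. For $s\ge2$, let $\mathcal C(s,L)$ consist of all $F$ such that, on the ball $|x|\le2$,

$$M(\theta)=0\ \text{ for some }|\theta|\le1,\qquad |M(x)|\ge|x-\theta|/L,\tag{2.1}$$

$$\|M\|_{C^s}\le L,\qquad\|\Sigma\|_{C^2}\le L,\tag{2.2}$$

$$\Sigma(x)\ge I/L,\qquad E(e^{|Y|/L}|x)\le2.\tag{2.3}$$

Condition (2.1) bounds $A^{-1}$. Write $M(\theta+u)=Au+r(u)$. For $s>2$ and a matrix $Q$, let $H[Q]=\sum_{a,b}Q_{ab}\,\partial_a\partial_bM(\theta)$. For $s=2$, take $H$ and its estimate below to be zero.

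The construction is motivated by the identity

$$\sum(x_i-\theta)=A^{-1}\Big[\sum Y_i-\sum\{Y_i-M(x_i)\}-\sum r(x_i-\theta)\Big].\tag{2.4}$$

The middle sum on the right accounts for the variance $V/n$. The first sum, which we call the *debt*, is observable, but to correct for it one must know $A$. An efficient RM rule leaves a debt of order $n^{1/2}$ and determines $A$ only to within $(\log n)^{-1/2}$. This suggests a deficiency of order $n/\log n$.

The remedy is to pay off the debt. One can do so with $O(\log n)$ batches, whose sizes first grow and then shrink geometrically. Each batch contributes about $O(1)$ to the last sum in (2.4). Spending $k$ observations on estimating $H$ lets one remove most of that sum, for a total cost of about $k+(\log n)^2k^{-(s-2)/s}$. We therefore put

$$k=\lceil(\log n)^{s/(s-1)}\rceil .$$

**Lemma 1.** Fix a small $\varepsilon>0$. There is a pilot experiment of fixed size at most $Ck$ which yields estimates $x_1,\hat A,\hat H,\hat\Sigma$ with the following properties. There is an event $\mathcal E$, determined by the pilot data and $F$, with $P(\mathcal E^c)\le Ce^{-ck}$, on which $|x_1-\theta|\le\varepsilon$ and $|\hat A-A|\le\varepsilon$. Moreover, after multiplication by the indicator of $\mathcal E$, the variables

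$$k^{1/2}|x_1-\theta|,\quad k^{1/2}|\hat\Sigma-\Sigma(\theta)|,\quad k^{(s-1)/(2s)}|\hat A-A|,\quad k^{(s-2)/(2s)}|\hat H-H|$$

have moments of each order bounded uniformly in $n$ and $F\in\mathcal C(s,L)$.

**Proof of Lemma 1**

Let $\varepsilon_1\le\varepsilon/2$ be a small constant. Take $k$ observations at each point of a sufficiently fine fixed grid. Let $\theta^0$ be the grid point whose sample mean has least norm, and let $A^0$ be the matrix of difference quotients of the sample means there. By (2.1), (2.2) and Bernstein's inequality, the event

$$\mathcal E=\{|\theta^0-\theta|\le\varepsilon_1,\ |A^0-A|\le\varepsilon_1\}$$

has the required probability.

On $\mathcal E$, the map $x\mapsto x-(A^0)^{-1}M(x)$ at least halves the distance to $\theta$ throughout the ball of radius $\varepsilon_1$ about $\theta^0$. Iterate it, replacing $M(x)$ at step $i\le\log_2k$ by the mean of $2^i$ new responses and projecting onto this ball. The $L^t$ errors satisfy $b_{i+1}\le b_i/2+C_t2^{-i/2}$. Hence the last iterate $x_1$ is as required. So is the sample covariance $\hat\Sigma$ of $k$ new responses at $x_1$.

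Finally let $\delta=k^{-1/(2s)}$. Fix a finite set of points $z$ with $|z|\le\frac12$ on which interpolation by polynomials of degree at most $s_0$ is uniquely possible. Take $k$ observations at each $x_1+\delta z$ and interpolate the sample means. The derivatives of order $i$ of the interpolant estimate those of $M$ at $x_1$ with $L^t$ error

$$O(\delta^{s-i}+\delta^{-i}k^{-1/2})=O(\delta^{s-i}).$$

By (2.2), passing from $x_1$ to $\theta$ does not increase this order. Use $i=2$ to define $\hat H$. Use $i=1$, followed by projection onto the ball of radius $\varepsilon_1$ about $A^0$, to define $\hat A$. ∎

Fix $q\in(1,2]$, and suppose that $n'$ observations remain after the pilot. Define batch sizes by

$$l_j=k+\lfloor c_0\min(t_j,n'-t_j)\rfloor,\qquad t_j=l_1+\dots+l_{j-1},$$

and let $J$ be the number of complete batches that fit into $n'$ observations. Put $m=l_1+\dots+l_J$. We have $|l_{j+1}-l_j|\le c_0l_j+1$. Also $t_j$ grows geometrically until it passes $n'/2$, after which $n'-t_j$ shrinks geometrically. So if $c_0$ is small enough,

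$$l_1=k\le l_j,\quad l_{J+1}\le2k,\quad q^{-1}\le l_{j+1}/l_j\le q,\quad J\le C\log n,\quad m\ge n-Ck,\tag{2.5}$$

and $\sum l_j^a=O(n^a)$ for each fixed $a>0$.

From here to the end of Section 3, $x_j$ is the common level of the observations in batch $j$. Let $S_j$ be $\hat A^{-1}$ times the sum of their responses. The *balancing rule* starts from the pilot estimate $x_1$ and $Z_1=0$, and sets

$$Z_{j+1}=Z_j+S_j+k^{1/2}\xi_j,\qquad x_{j+1}=x_j-\frac{S_j}{l_j}-\frac{Z_{j+1}}{l_{j+1}}+\frac{\eta_j}{l_{j+1}^{1/2}}.\tag{2.6}$$

This is a Newton step together with a payment on the debt, which a control engineer would call integral feedback. The $\xi_j,\eta_j$ are independent standard normal vectors. They allow us to assume no regularity of $F(\cdot|x)$ in $x$ beyond (2.2).

With $\tau_j=(l_j/l_{j+1})^{1/2}$, put

$$\hat Q_{j+1}=\Big\{(\tau_j+\tau_j^{-1})^2+\frac{\tau_j^2}{\tau_{j-1}^2}\Big\}\hat A^{-1}\hat\Sigma\hat A^{-\top}+\Big(1+\tau_j^2+\frac k{l_{j+1}}\Big)I,\qquad j\ge2,\tag{2.7}$$

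$$\hat b=\tfrac12\sum_{j=3}^J\hat A^{-1}\hat H[\hat Q_j],\qquad\tilde\theta=\frac1m\Big\{\sum_{j=1}^J(l_jx_j-S_j)+\hat b\Big\}.\tag{2.8}$$

The estimate $\hat\theta_n$ is the projection of $\tilde\theta$ onto the unit ball. If the rule ever calls for a level outside $|x|\le2$ or for the inverse of a singular matrix, it stops and reports $0$.

## 3. Deficiency of Balancing Rules

**Theorem 1.** Let $d\ge1$, $s\ge2$ and $L$ be given. For suitable constants $\varepsilon$ and $q$, the balancing rule satisfies $D_n\le C\Delta_n$ for all $F\in\mathcal C(s,L)$ and all large $n$.

It is not enough to show that the unwanted terms in (2.4) are small. Their covariance with the main term could still be of order $n^{1/2}$. Lemma 2 will exclude this by showing that the rescaled process forgets its past quickly. We first make two reductions.

Condition on the pilot data, assume $\mathcal E$, and multiply all later responses by $\hat A^{-1}$. This changes neither $\theta$ nor $V$. Keep the symbols $M,A,r,H,\Sigma,\hat H,\hat\Sigma$ for the transformed quantities, so that $a=|A-I|\le C\varepsilon$. Put

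$$h=k^{-(s-2)/(2s)}+a+|\hat H-H|+|\hat\Sigma-\Sigma(\theta)|.$$

Next we modify the model outside a ball of small radius $\varepsilon'$ about $\theta$. If $x'$ is the point of that ball nearest to $x$, let the response at $x$ be a response at $x'$ plus $A(x-x')$. In the modified model all levels are allowed, and (2.6) is never stopped. Put $\nu=\{\min(s,3)-2\}/2$. Then, for all $u$,

$$|r(u)|\le C|u|^2,\qquad|r(u)-\tfrac12H[uu^\top]|\le C|u|^{2+2\nu},\tag{3.1}$$

$$|\Sigma(\theta+u)-\Sigma(\theta)|\le C|u|,\qquad|\Sigma(\theta+u)-\Sigma(\theta)-\Sigma'(\theta)u|\le C|u|^2.\tag{3.2}$$

Also $|r(u)|\le C_1\varepsilon'|u|$, where $C_1$ does not depend on $\varepsilon'$.

Let $\mathfrak F_j$ describe the past just before batch $j$ is observed. Put

$$U_j=l_j^{1/2}(x_j-\theta),\quad W_j=l_j^{-1/2}Z_j,\quad\rho_j=l_j^{1/2}r(x_j-\theta),\quad\kappa_j=(k/l_j)^{1/2},$$

and define $e_j$ by $l_j^{-1/2}S_j=AU_j+\rho_j+e_j$. Given $\mathfrak F_j$, the vector $e_j$ has mean zero, covariance $\Sigma(x_j)$, third moments at most $Cl_j^{-1/2}$ in size, and bounded absolute moments of each order. With $v_j=(A-I)U_j+\rho_j$, the rule (2.6) becomes

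$$\begin{aligned}U_{j+1}+W_{j+1}&=\eta_j-\tau_j^{-1}(v_j+e_j),\\ W_{j+1}&=\tau_j(U_j+W_j+v_j+e_j+\kappa_j\xi_j).\end{aligned}\tag{3.3}$$

Thus $X_j=(16(U_j+W_j),W_j)$ is a Markov chain of the form

$$X_{j+1}=B_jX_j+K_j(\rho_j+e_j)+\zeta_j,\tag{3.4}$$

where $K_jy=(-16y/\tau_j,\tau_jy)$, $\zeta_j=(16\eta_j,\tau_j\kappa_j\xi_j)$, and

$$B_jX_j=(0,\tau_j(U_j+W_j))+K_j(A-I)U_j.$$

Since $\frac12\le\tau_j^2\le2$ and $|U_j|\le2|X_j|$, we can fix $\varepsilon'$, and then take $\varepsilon$ small, so that

$$|B_jX_j|\le|X_j|/4,\qquad|K_j\rho_j|\le|X_j|/4.\tag{3.5}$$

By Bernstein's inequality, $|e_j|+|\xi_j|+|\eta_j|\le\varepsilon l_j^{1/2}$ for all $j\le J$, except with probability $CJe^{-ck}$. When these bounds hold, $y_j=l_j^{-1/2}|X_j|$ satisfies $y_1\le16\varepsilon$ and $y_{j+1}\le2^{-1/2}y_j+C_2\varepsilon$, with $C_2$ absolute. Fix $\varepsilon$ so small that this forces $|x_j-\theta|\le\varepsilon'$ for every $j$. Since $k/\log n\to\infty$, the original and modified experiments can be coupled to agree except with probability $o(n^{-2})$.

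We now work in the modified model, conditionally on the pilot. In this section $O(y)$ denotes a quantity bounded by $C(1+|X_1|+h)^Cy$. By (3.4) and (3.5), every moment of $X_j$ is $O(1)$, uniformly in $j$. Call a function $\phi$ *moderate* if $|\phi(X)|\le C(1+|X|^4)$.

**Lemma 2.** There is an $\alpha\in(0,1)$, not depending on $q\in(1,2]$, such that for moderate $\phi$ and $i\le j\le J+1$,

$$\big\|E\{\phi(X_j)|\mathfrak F_i\}-E\phi(X_j)\big\|_{L^2}=O(\alpha^{j-i}).$$

**Proof of Lemma 2**

We verify the hypotheses of the theorem of Hairer and Mattingly, with constants common to all steps. By (3.4) and (3.5),

$$E(|X_{j+1}|^4|\mathfrak F_j)\le\tfrac12|X_j|^4+C.$$

It remains to show that, for $X_j$ in any fixed ball, the conditional density of $X_{j+1}$ is bounded below on the unit ball.

Drop the subscript $j$. Apart from a bounded shift and bounded scale factors, the next state is $(\eta-e/\tau,\ e+\kappa\xi)$. If $\varphi$ is the conditional characteristic function of $e$, that of this vector at $(w,v)$ is

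$$\varphi(z)\exp\{-(|w|^2+\kappa^2|v|^2)/2\},\qquad z=v-w/\tau.$$

The exponential factor is at most $\exp(-|w|^2/4-\kappa^2|z|^2/16)$. Replace $e$ by a centered normal vector with the same covariance, and call its characteristic function $\varphi_0$. By Fourier inversion, the density changes at each point by at most

$$C\int|\varphi(z)-\varphi_0(z)|\,e^{-k|z|^2/(16l)}\,dz.$$

For $|z|\le cl^{1/2}$, the characteristic function bound in the Appendix, applied to $z^\top e$, gives

$$|\varphi(z)-\varphi_0(z)|\le Cl^{-1/2}|z|^3e^{-c|z|^2}.$$

The rest of the integral is at most $Cl^{d/2}e^{-ck}$. Since $k\le l\le n$, the whole integral tends to zero uniformly as $n\to\infty$.

After the replacement the vector is normal, and by (2.3) the eigenvalues of its covariance matrix lie between two positive constants. The lower bound follows. Now apply the contraction of Hairer and Mattingly $j-i$ times, starting from the point mass at $X_i$ and from the law of $X_i$. This bounds the difference in the lemma by $C\alpha^{j-i}(1+|X_i|^4+E|X_i|^4)$. ∎

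**Proof of Theorem 1**

Fix $q$ so that $\alpha q^{1/2}<1$. Put

$$N_j=\sum_{i<j}l_i^{1/2}e_i,\qquad N=N_{J+1},\qquad S=\sum_{j\le J}S_j,\qquad R=\sum_{j\le J}l_j^{1/2}\rho_j.$$

By (2.4) and (2.8),

$$m(\tilde\theta-\theta)=-A^{-1}N+(A^{-1}-I)S-(A^{-1}R-\hat b).\tag{3.6}$$

Since $Ee_i=0$ and $e_i$ is $\mathfrak F_{i+1}$-measurable, Lemma 2 gives $E\{e_i\phi(X_j)\}=O(\alpha^{j-i-1})$ for $i<j$. As $l_i\le q^{j-i}l_j$, summing over $i$ yields

$$E\{N_j\,\phi(X_j)\}=O(l_j^{1/2})\quad\text{for moderate }\phi.\tag{3.7}$$

The point of (3.7) is that it involves only the current batch size, although $N_j$ may be of order $n^{1/2}$.

We begin with the first term of (3.6). Let $\mu_j=l_j^{1/2}|EX_j|$. By (3.1), (3.4) and (3.5), $\mu_{j+1}\le\mu_j/2+O(1)$, while $\mu_1=O(k^{1/2})$. Hence $\sum\mu_j=O(J+k^{1/2})=O(k)$. By (3.2),

$$E|A^{-1}N|^2=\sum_{j\le J}l_j\,E\operatorname{tr}\{A^{-1}\Sigma(x_j)A^{-\top}\}=mV+\sum_{j\le J}O(\mu_j+1)=mV+O(k).\tag{3.8}$$

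For the second term, note that $S=l_{J+1}^{1/2}W_{J+1}-k^{1/2}\sum\xi_j$ and that each $\xi_j$ is uncorrelated with $N$. Thus (2.5) and (3.7) give

$$E|S|^2=O(Jk),\qquad E(N\otimes S)=O(k).\tag{3.9}$$

For the third term, (3.1) gives

$$l_j^{1/2}\rho_j=\tfrac12H[U_jU_j^\top]+l_j^{-\nu}\phi_j(X_j),\tag{3.10}$$

where the $\phi_j$ are moderate and $l_j^{-\nu}\le h$. The $L^2$ norm of $v_j$ is $O(h)$. So by (3.3), for $j\ge2$, the vector $U_{j+1}$ is within $O(h)$ in $L^2$ of

$$\eta_j-\tau_j\eta_{j-1}-\tau_j\kappa_j\xi_j-(\tau_j+\tau_j^{-1})e_j+(\tau_j/\tau_{j-1})e_{j-1}.$$

These five terms are uncorrelated, and $Ee_je_j^\top=\Sigma(\theta)+O(h)$. Therefore $EU_jU_j^\top=\hat Q_j+O(h)$ for $j\ge3$, and

$$A^{-1}ER-\hat b=O(1+Jh).$$

By Lemma 2, the covariance of the $i$th and $j$th summands of $R$ is $O(\alpha^{|i-j|})$. Consequently

$$E|A^{-1}R-\hat b|^2=O(J+J^2h^2).\tag{3.11}$$

It remains to bound $E(N\otimes R)$. Let $\Gamma_j=E(N_j\otimes X_j\otimes X_j)$, so that $\Gamma_1=0$ and

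$$\Gamma_{j+1}=E(N_j\otimes X_{j+1}\otimes X_{j+1})+l_j^{1/2}E(e_j\otimes X_{j+1}\otimes X_{j+1}).\tag{3.12}$$

By (3.1), (3.2) and (3.4), the conditional mean $E(X_{j+1}\otimes X_{j+1}|\mathfrak F_j)$ is the sum of $B_jX_j\otimes B_jX_j$, a constant, and $l_j^{-1/2}$ times a moderate function of $X_j$. Since $EN_j=0$, (3.5) and (3.7) bound the first term of (3.12) by $|\Gamma_j|/16+O(1)$.

Expand the second term of (3.12) using (3.4), and condition on $\mathfrak F_j$. Products containing $\zeta_j$, or containing $e_j$ only once, have mean zero. The product containing $e_j$ three times contributes $O(1)$. The other two products contribute bounded linear images of

$$l_j^{1/2}E\{\Sigma(x_j)\otimes(B_jX_j+K_j\rho_j)\}=O(\mu_j+1).$$

Thus $|\Gamma_{j+1}|\le|\Gamma_j|/16+O(\mu_j+1)$, and so $\sum|\Gamma_j|=O(k)$. Since $\rho_j$ is $\mathfrak F_j$-measurable, (3.7) and (3.10) now give

$$E(N\otimes R)=\sum_{j\le J}E(N_j\otimes l_j^{1/2}\rho_j)=O\Big(k+\sum_{j\le J}l_j^{1/2-\nu}\Big)=O(\Delta_n).\tag{3.13}$$

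The vector $\hat b$ is fixed by the pilot, so it is uncorrelated with $N$. Squaring (3.6) and using (3.8), (3.9), (3.11) and (3.13), we get

$$m^2E|\tilde\theta-\theta|^2=mV+O(\Delta_n+a^2Jk+J^2h^2).$$

Average over the pilot data in $\mathcal E$. By Lemma 1, Hölder's inequality and $J\le Ck^{(s-1)/s}$, the error term has mean at most $C\Delta_n$.

Projection does not increase the error of the estimate, and it ensures $|\hat\theta_n-\theta|\le2$. Hence $\mathcal E^c$ and the failure of the coupling contribute $o(n^{-2})$ to the mean squared error. Since $m\ge n-Ck$, we conclude that $E|\hat\theta_n-\theta|^2\le V/n+C\Delta_n/n^2$. ∎

## 4. A Lower Bound for All Procedures

**Theorem 2.** Let $d\ge1$ and $s\ge2$, and let $L$ be sufficiently large. For all large $n$, every procedure has $D_n\ge c\Delta_n$ for some $F\in\mathcal C(s,L)$. This remains true if the errors are known to be standard normal, or if the coordinates of the response are known to be independent quantal responses with a given target $p\in(0,1)$.

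The proof keeps the remainder in the van Trees inequality (see Gill and Levit (1995)). Smooth priors are a familiar tool in second order minimax theory; see Golubev and Levit (1996). Keskin and Zeevi (2014) applied the van Trees inequality at every step of a sequential design to get a logarithmic lower bound, and (4.3) below is used in the same way.

Let $d=1$, and consider response densities $f_\theta(y|x)$, $|\theta|\le T\le1$, with root $\theta$ and with $V=V(\theta)$ given by (1.1). Let $\mathcal I(x,\theta)$ be the Fisher information in one observation at $x$, and put

$$\omega_i=1-V(\theta)\,\mathcal I(x_i,\theta).$$

This is the fraction of the $i$th observation that is wasted. All the families used below are Bernoulli or normal and are continuously differentiable in $\theta$. They all satisfy $\omega_i\ge0$, $c\le V\le C$ and $|V'|\le C/T$.

Give $\theta$ the prior density $w(\theta)=T^{-1}\cos^2\{\pi\theta/(2T)\}$, and let $P$ and $E$ refer to the joint law of $\theta$ and the data. Write $\bar D_n$ for the prior mean of $D_n$, and put

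$$\Lambda_n=\frac{(Vw)'(\theta)}{w(\theta)}+V(\theta)\sum_{i\le n}\partial_\theta\log f_\theta(Y_i|x_i).\tag{4.1}$$

In proving lower bounds we may assume that $|\hat\theta_n|\le1$.

**Lemma 3.** Every procedure satisfies

$$\bar D_n\ge E\{n(\hat\theta_n-\theta)-\Lambda_n\}^2+\sum_{i\le n}E(V\omega_i)-CT^{-2}\tag{4.2}$$

and

$$P\{|x_i-\theta|\ge c(i+T^{-2})^{-1/2}\}\ge\tfrac12,\qquad i\le n.\tag{4.3}$$

**Proof of Lemma 3**

The rule for choosing levels does not involve $\theta$. So if $\phi$ is a bounded function of $\theta$ and the data up to time $n$, uniformly Lipschitz in $\theta$, integration by parts gives

$$E(\phi\Lambda_n)=-E(V\partial_\theta\phi).\tag{4.4}$$

The summands in (4.1) are orthogonal, so

$$E\Lambda_n^2\le CT^{-2}+nEV-\sum_{i\le n}E(V\omega_i).\tag{4.5}$$

Taking $\phi=\hat\theta_n-\theta$ in (4.4) gives $E\{(\hat\theta_n-\theta)\Lambda_n\}=EV$. Expanding the square in (4.2) and using (4.5) proves (4.2).

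Now apply (4.4) at time $i-1$, with $\phi$ equal to $x_i-\theta$ truncated to $[-t,t]$. This gives

$$cP\{|x_i-\theta|<t\}\le tE|\Lambda_{i-1}|\le Ct(i+T^{-2})^{1/2},$$

which proves (4.3). ∎

**Proof of Theorem 2**

First let $d=1$. Given a function $g$, let the response be $N(g(x),1)$ in the normal case. In the quantal case let it be an indicator minus $p$, the success probability being $\sin^2\{\arcsin p^{1/2}+g(x)/2\}$. In both cases the information about $g(x)$ is $1$. So if $g_\theta(\theta)=0$, then

$$V=g_\theta'(\theta)^{-2},\qquad\mathcal I(x,\theta)=\{\partial_\theta g_\theta(x)\}^2,$$

where the prime denotes differentiation in $x$. Below, $\kappa>0$ is a constant small enough to keep the angle in the quantal model inside a compact subset of $(0,\pi/2)$.

Suppose $2\le s<3$. Fix $T$ and take

$$g_\theta(x)=\kappa\int_0^{x-\theta}(1-|v|^{s-1}/18)\,dv.$$

These models belong to $\mathcal C(s,L)$ for large $L$, and $\omega_i\ge|x_i-\theta|^{s-1}/18$. Lemma 3 gives

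$$\bar D_n\ge c\sum_{i\le n}i^{-(s-1)/2}-C\ge cn^{(3-s)/2}.$$

Suppose $s\ge3$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. For small $\delta$, take $T=\delta^s$ and

$$g_\theta(x)=\kappa\big[x-\theta\,\chi(x/\delta)\{1-x(x-\theta)/\delta^2\}\big].\tag{4.6}$$

The difference $g_\theta(x)-\kappa x$ is $\theta$ times a function of $x/\delta$ with uniformly bounded derivatives of each order. Its $C^s$ norm is therefore bounded, and its first derivative is at most $C\delta^{s-1}$. So these models also belong to $\mathcal C(s,L)$, with $L$ independent of $\delta$.

With $b=1+\theta^2/\delta^2$, direct calculation gives

$$g_\theta(\theta)=0,\qquad g_\theta'(\theta)=\kappa b,\qquad\partial_\theta g_\theta(x)=-\kappa\,\chi(x/\delta)\{b-(x-\theta)^2/\delta^2\}.$$

Since $1\le b\le2$, and $|x-\theta|\le\delta$ wherever $\chi(x/\delta)\ne0$, it follows that

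$$\omega_i\ge\tfrac12\min\{(x_i-\theta)^2/\delta^2,\,1\}.$$

Lemma 3 now gives

$$\bar D_n\ge c\delta^{-2}\sum_{i\le n}(i+\delta^{-2s})^{-1}-C\delta^{-2s}.$$

Choose $\delta$ so that $\delta^{2-2s}=c_1\log n$, where $c_1$ is a sufficiently small constant. The right side is then at least $c\delta^{-2}\log n$, which is of order $(\log n)^{s/(s-1)}$.

For $d>1$, use independent copies of these models and priors in the $d$ coordinates, with $T\le1/d$. For the purpose of estimating one coordinate of $\theta$, the other coordinates are merely a source of randomization. Both $V$ and the squared error add over coordinates, so the lower bounds add as well. ∎

## 5. Exact Deficiency in the Logit Model

We return to (1.2), with $Y\in\{0,1\}$, $|\theta|\le1$ and $0<\lambda_1\le\lambda\le\lambda_2$. Levels may now be any real numbers. Suprema are over these values of $(\theta,\lambda)$, and infima are over all procedures.

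**Theorem 3.** As $n\to\infty$,

$$\inf\,\sup\,\frac{D_n}{V}\sim\begin{cases}2\log n,&\lambda_1<\lambda_2,\\ \log n,&\lambda_1=\lambda_2.\end{cases}$$

One $\log n$ is the price of finding $\theta$. The other is the price of paying off the debt, and it is incurred however short the interval $[\lambda_1,\lambda_2]$ may be.

Write $u_i=x_i-\theta$ and $p_i=G(\lambda u_i)$. The debt is now $Z_n=\sum_{i\le n}(Y_i-\frac12)$. For fixed $\lambda$, the quantities of Section 4 are $\omega_i=(2p_i-1)^2$ and

$$\psi_i=V\partial_\theta\log f_\theta(Y_i|x_i)=\frac2\lambda\tanh\frac{\lambda u_i}2-\frac4\lambda\Big(Y_i-\frac12\Big).\tag{5.1}$$

Let $\mathrm{kl}(a,b)$ be the Kullback-Leibler divergence between Bernoulli laws with means $a$ and $b$. Taylor expansion gives

$$\tfrac12\omega_i\le\mathrm{kl}(p_i,\tfrac12)\le\tfrac12\omega_i(1+\omega_i),\qquad\mathrm{kl}\{G(t),G(t')\}\le\tfrac12(t-t')^2\max G',\tag{5.2}$$

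the maximum being taken between $t$ and $t'$.

The upper bound uses a different way of balancing. A *block* of length $m$ is specified by an interval $I$ of length at most $4$, a number $\gamma\in[0,1]$, and an initial debt $z$. Let $\Pi$ be the uniform distribution on $I\times[\lambda_1,\lambda_2]$. Define a probability $Q$ on $\{0,1\}^m$ by

$$Q(y)\propto e^{-\gamma|Z(y)|},\qquad Z(y)=z+\sum_{i\le m}(y_i-\tfrac12).$$

At step $i$, use the prior $\Pi$ and the data of this block to compute the predictive probability of a success at level $x$. It increases continuously from $0$ to $1$. Choose $x_i$ to make it equal to $Q(y_i=1|y_1,\dots,y_{i-1})$.

These conditional probabilities have log odds in $[-\gamma,\gamma]$, so every $x_i$ lies within $\gamma/\lambda_1$ of $I$. If $\mathcal L_{\theta,\lambda}(y)$ is the probability of the response sequence $y$, multiplying the predictive probabilities gives

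$$\int\mathcal L_{\theta',\lambda'}(y)\,d\Pi(\theta',\lambda')=Q(y)\quad\text{for every }y.\tag{5.3}$$

Prescribing the predictive law is an idea from feedback coding; see Horstein (1963) and Shayevitz and Feder (2011). The way we bound the mixture in (5.3) is standard in Bayesian coding; compare Clarke and Barron (1990).

**Lemma 4.** Suppose that $m$ is large, $\theta\in I$ and $|z|\le m^{1/2}$. Then, under $(\theta,\lambda)$,

$$E\exp\Big\{c\sum u_i^2+\tfrac12\gamma|Z|\Big\}\le Cm^2,\tag{5.4}$$

$$\sum E\omega_i\le2\log m+\log\log m+C.\tag{5.5}$$

If $\gamma=0$, the term $2\log m$ may be replaced by $\log m$.

**Proof of Lemma 4**

Write $\mathcal L=\mathcal L_{\theta,\lambda}$. Under fair coin tossing, $|Z|\le1$ has probability at least $cm^{-1/2}$. Hence

$$2^mQ(y)\le Cm^{1/2}e^{-\gamma|Z(y)|}.\tag{5.6}$$

For $a,b\le1$, the box $\{|\theta'-\theta|\le a,\ |\lambda'-\lambda|\le b\}$ has $\Pi$-measure at least $cab$. On this box the log odds at $x_i$ differ from the true log odds by at most $C(a+b|u_i|)$. Also $|u_i|\le C$.

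Take $a=b=1/m$. Then $\mathcal L_{\theta',\lambda'}\ge c\mathcal L$ on the box, so (5.3) and (5.6) give

$$2^m\mathcal L\le Cm^{5/2}e^{-\gamma|Z|}.$$

The Hellinger affinity between Bernoulli laws with means $p_i$ and $\frac12$ is at most $\exp(-cu_i^2)$. Successive conditioning therefore gives

$$E\Big[(2^m\mathcal L)^{-1/2}\exp\Big(c\sum u_i^2\Big)\Big]\le1.$$

The last two inequalities imply (5.4). In particular $\sum Eu_i^2\le C\log m$.

Next take $a=m^{-1/2}$ and $b=(\log m)^{-1/2}$. By (5.2), $E\log(\mathcal L/\mathcal L_{\theta',\lambda'})\le C$ throughout the box. Restrict the integral (5.3) to the box and apply Jensen's inequality to get

$$E\log(\mathcal L/Q)\le\tfrac12\log m+\tfrac12\log\log m+C.$$

By (5.2) again,

$$\tfrac12\sum E\omega_i\le E\log(2^m\mathcal L)=E\log(\mathcal L/Q)+E\log(2^mQ).$$

The last term is at most $\frac12\log m+C$ by (5.6), and it vanishes if $\gamma=0$. ∎

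The next lemma shows that a procedure with small deficiency must pay off its debt. Fix $T\le1$, and let $P$ be the joint law of Section 4 with $\lambda=\lambda_1$. Put $\Omega=\sum_{i\le n}E\omega_i$ and $D^*=\max(1,\sup D_n)$.

**Lemma 5.** For $0<\beta\le\lambda_2-\lambda_1$ and $z>0$, every procedure satisfies

$$P\{|Z_n|>z\}\le C\Big\{\beta\,\Omega^{1/2}+\frac{D^*}{\beta^2z^2}+\frac{1+\Omega}z\Big\},$$

where $C$ may depend on $T$.

**Proof of Lemma 5**

Use a tilde for quantities computed with $\tilde\lambda=\lambda_1+\beta$. Regard

$$R=n(\hat\theta_n-\theta)-\Lambda_n,\qquad\tilde R=n(\hat\theta_n-\theta)-\tilde\Lambda_n$$

as functions of $\theta$ and the data. By (4.2), both $ER^2$ and $\tilde E\tilde R^2$ are at most $CD^*$.

The derivative in $\lambda$ of $(2/\lambda)\tanh(\lambda u_i/2)$ is at most $C\min(|u_i|^3,1)\le C\omega_i$ in absolute value. So by (4.1) and (5.1),

$$\big|R-\tilde R-(4/\lambda_1-4/\tilde\lambda)Z_n\big|\le C\beta\Big(|w'/w|+\sum\omega_i\Big).$$

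It follows that

$$|Z_n|\le C\Big\{\frac{|R|+|\tilde R|}\beta+|w'/w|+\sum\omega_i\Big\}.\tag{5.7}$$

By (5.2), the divergence of $P$ from $\tilde P$ is at most $\beta^2\sum E(u_i^2e^{-\lambda_1|u_i|})\le C\beta^2\Omega$. By Pinsker's inequality, their total variation distance is at most $C\beta\Omega^{1/2}$. Now apply Chebyshev's inequality to $R$ under $P$ and to $\tilde R$ under $\tilde P$, and Markov's inequality to the last two terms of (5.7). ∎

**Proof of Theorem 3**

We prove the upper bound first. Suppose $\lambda_1<\lambda_2$, and put $\ell=\lceil\log n\rceil$. Draw $\zeta$ from the density $w_1(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Run three blocks, each starting with the debt accumulated so far.

1. The first has length $\ell^4$, interval $[\zeta-2,\zeta+2]$, and $\gamma=0$. Let $x^*$ be the mean of its levels.
2. The second has length $n-\ell^4-\ell^6$, interval $[x^*-1/\ell,\ x^*+1/\ell]$, and $\gamma=1/\ell$.
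3. The third has length $\ell^6$, interval $[\zeta-2,\zeta+2]$, and $\gamma=1$.

Let $\hat\theta_n$ be the mean of all $n$ levels.

Fix $(\theta,\lambda)$. If $|x^*-\theta|>1/\ell$, then $\sum u_i^2>\ell^2$ in the first block. By (5.4), this has probability smaller than any power of $n$. Applying (5.4) to the second block shows that the same is true of the event that its final debt exceeds $\ell^3$ in absolute value. Outside these events the hypotheses of Lemma 4 hold for all three blocks. Since all levels are bounded, the exceptional events are negligible in the estimates that follow.

By (5.5),

$$\sum_{i\le n}E\omega_i\le2\log n+C\log\ell.\tag{5.8}$$

Let $\Psi=\sum\psi_i$ and $R=n(\hat\theta_n-\theta)-\Psi$. By (5.1), $|R|\le C(|Z_n|+\sum|u_i|^3)$. By (5.4), the $L^2$ norms of $Z_n$, and of $\sum u_i^2$ over the first and third blocks, are at most $C\log\ell$. In the second block $|u_i|\le C/\ell$, and $\sum u_i^2$ has $L^2$ norm at most $C\ell$. Hence

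$$ER^2\le C(\log\ell)^2.\tag{5.9}$$

Put $B(\theta)=ER=nE(\hat\theta_n-\theta)$. Since $\Psi/V$ is the score for $\theta$,

$$E\{n(\hat\theta_n-\theta)\Psi\}=V\{n+B'(\theta)\},\qquad E\Psi^2=V\Big(n-\sum E\omega_i\Big).$$

Expanding $ER^2$ gives the identity

$$D_n=V\sum E\omega_i+ER^2+2VB'(\theta).\tag{5.10}$$

Shifting $\zeta$ and $\theta$ by the same amount leaves the joint law of the pairs $(u_i,Y_i)$ unchanged. So $E(R|\zeta)=\phi(\zeta-\theta)$ for a locally bounded function $\phi$, and $B(\theta)=\int\phi(t)w_1(t+\theta)\,dt$. Therefore

$$|B'(\theta)|=|E\{R\,w_1'(\zeta)/w_1(\zeta)\}|\le C(ER^2)^{1/2}.$$

Together with (5.8) to (5.10), this proves

$$\sup D_n/V\le2\log n+C(\log\log n)^2.$$

If $\lambda$ is known, omit the third block, extend the second to time $n$ with $\gamma=0$, and subtract $4Z_n/(\lambda n)$ from the estimate. Then $Z_n$ drops out of $R$, and the same argument gives the bound with $\log n$ in place of $2\log n$.

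We turn to the lower bound, for which we may assume $\sup D_n/V\le3\log n$. Fix a small $\eta>0$, take $T=\eta^2$, and work under the law $P$ of Lemma 5. By (4.2),

$$\Omega\le\sup D_n/V+O(1)=O(\log n).\tag{5.11}$$

In the rest of this proof the $O$ terms may depend on $\eta$, but $c$ and $C$ do not.

Call step $i$ *near* if $|x_i|\le\eta$, and *far* otherwise. At a far step $\omega_i\ge c\eta^2$, so the expected number of far steps is $O(\log n)$. Let $\bar p_i$ be the conditional mean of $p_i$ given everything known to the experimenter before $Y_i$ is observed. Given the same information,

$$E\,\mathrm{kl}(p_i,\tfrac12)=E\,\mathrm{kl}(p_i,\bar p_i)+\mathrm{kl}(\bar p_i,\tfrac12).$$

At a near step, (5.2) gives $\mathrm{kl}(p_i,\frac12)\le(\frac12+C\eta^2)\omega_i$. At any step, the log odds of $p_i$ and $\bar p_i$ differ by at most $2\lambda_1T$. So at a far step $\mathrm{kl}(p_i,\bar p_i)\le C\eta^4\le C\eta^2\omega_i$. Summing over $i$, we obtain

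$$(\tfrac12+C\eta^2)\,\Omega\ge\sum E\,\mathrm{kl}(p_i,\bar p_i)+\sum E\{\mathrm{kl}(\bar p_i,\tfrac12);\ i\text{ near}\}.\tag{5.12}$$

The first sum is the mutual information between $\theta$ and the data. Since $E(\hat\theta_n-\theta)^2=O(1/n)$, inequality (A.2) shows that it is at least $\frac12\log n-O(1)$. In view of (5.11), letting $\eta\to0$ settles the case $\lambda_1=\lambda_2$.

Now let $\lambda_1<\lambda_2$. Lemma 5, with $\beta=1/\log n$ and $z=(\log n)^2$, shows that $|Z_n|\le(\log n)^2$ with probability tending to one. Let $Y_i^*$ equal $Y_i$ at near steps and an independent fair coin toss at far steps. By the chain rule and convexity, the second sum in (5.12) is at least the divergence of the law of $(Y_1^*,\dots,Y_n^*)$ from fair coin tossing.

Since the expected number of far steps is $O(\log n)$, the event

$$\Big|\sum(Y_i^*-\tfrac12)\Big|\le2(\log n)^2$$

has probability tending to one. Under fair coin tossing its probability is at most $C(\log n)^2n^{-1/2}$. By (A.1), the second sum in (5.12) is therefore at least $(\frac12-o(1))\log n$. Thus

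$$(\tfrac12+C\eta^2)\,\Omega\ge(1-o(1))\log n.$$

Use (5.11) and let $\eta\to0$. ∎

## 6. Deficiency of ML Recursion and RM Rules

The rules above move away from their best estimate of $\theta$ as the experiment nears its end. The last theorem shows how much is lost by designs which stay close to $\theta$ throughout.

**Theorem 4.** Consider the logit model of Section 5 with $\lambda_1<\lambda_2$, and any rule generating levels $x_1,x_2,\dots$.

(i) If $\sup E(x_n-\theta)^2=O(1/n)$, then all estimates based on this design have $\sup D_n\ge cn/\log n$ for all large $n$.

(ii) If $\hat\theta_n=x_{n+1}$ for every $n$, then $\sup D_n\ge cn/\log n$ for infinitely many $n$.

Here $c>0$ may depend on the rule.

**Remark.** Part (ii) applies to adaptive RM rules and to Wu's adaptive logit ML recursion, with or without truncation. Their worst case relative excess mean squared error cannot be $o(1/\log n)$, whereas Theorem 3 attains $(2+o(1))(\log n)/n$. Part (i) shows that, when such a design converges at the usual rate, no reanalysis of its data can close the gap.

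**Proof of Theorem 4**

For (i), use the law $P$ of Lemma 5 with $T=1$. Since $\omega_i\le\min(1,\lambda_1^2u_i^2/4)$, we have $\Omega\le C\log n$ and $\sum_{n/2<i\le n}E\omega_i\le C$.

Let $P_0$ be the law obtained when all responses after time $n/2$ are generated by fair coin tosses. By (5.2), the divergence of $P$ from $P_0$ is at most $C$. For fixed $a>0$ and large $n$,

$$P_0\{|Z_n|\le an^{1/2}\}\le Ca.$$

By (A.1), we can therefore fix $a$ so small that $P\{|Z_n|>an^{1/2}\}\ge\frac12$.

Apply Lemma 5 with $z=an^{1/2}$ and $\beta=b(\log n)^{-1/2}$. This gives

$$\frac12\le Cb+\frac{CD^*\log n}{a^2b^2n}+o(1).$$

Taking $b$ small proves (i).

For (ii), there is nothing to prove if $\sup D_n>n$ infinitely often. Otherwise (1.3) gives $\sup E(x_{n+1}-\theta)^2=O(1/n)$, and (i) applies. ∎

## Appendix

The following is Theorem 1.3 of Hairer and Mattingly (2011).

**Theorem.** (Hairer and Mattingly) Let $\mathcal P$ be a Markov kernel and $\mathcal V\ge0$ a function with $\mathcal{PV}\le\gamma\mathcal V+K$, where $0<\gamma<1$. Suppose that for some $R>2K/(1-\gamma)$, some $\alpha_0\in(0,1)$ and some probability $\mu$, we have $\mathcal P(x,\cdot)\ge\alpha_0\mu$ whenever $\mathcal V(x)\le R$. Then there are $\alpha<1$ and $\beta>0$, depending only on $\gamma,K,R,\alpha_0$, such that for all probabilities $\mu_1,\mu_2$,

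$$\int(1+\beta\mathcal V)\,d|\mu_1\mathcal P-\mu_2\mathcal P|\le\alpha\int(1+\beta\mathcal V)\,d|\mu_1-\mu_2|.$$

The next bound is a special case of Lemma 1 in Chapter V of Petrov (1975).

**A Characteristic Function Bound.** Let $\varphi$ be the characteristic function of $l^{-1/2}$ times a sum of $l$ i.i.d. real variables with mean $0$, variance $1$ and third absolute moment $\rho$. Then

$$|\varphi(t)-e^{-t^2/2}|\le16\rho\,l^{-1/2}|t|^3e^{-t^2/3}\quad\text{for }|t|\le l^{1/2}/(4\rho).$$

The remaining facts can be found in Cover and Thomas (2006).

**Information Inequalities.** Let $K(P,Q)=E_P\log(dP/dQ)$ be the divergence of $P$ from $Q$. Pinsker's inequality bounds the total variation distance by $\{K(P,Q)/2\}^{1/2}$. The data processing inequality implies that, for any event $B$,

$$K(P,Q)\ge P(B)\log\{1/Q(B)\}-\log2.\tag{A.1}$$

If $\theta$ has differential entropy $\mathcal H$ and $\hat\theta$ is a function of the data, then the mutual information between $\theta$ and the data is at least

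$$\mathcal H-\tfrac12\log\{2\pi e\,E(\hat\theta-\theta)^2\}.\tag{A.2}$$
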